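# Sparse Grids in Stochastic Two-Stage Linear Optimization: Counterexamples to First Order Convergence and a Short Proof of a Corrected Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Solving a stochastic two-stage linear program requires integrating a convex piecewise linear recourse function. For a random right-hand side uniform on $[0,1]^d$, S. Chen (2011) stated that a sparse grid with $K$ nodes does this with error $O((\log K)^{2(d-1)}/K)$. That theorem cannot be proved at full strength, because it is false. An explicit linear program violates it for the trapezoidal sparse grid when $d\ge3$. For $d\ge4$, the same program violates it for every sparse grid whose univariate rules have dyadically growing sizes, integrate constants exactly, and have at least first order accuracy. In its place we give a short elementary proof of the bound $O(((\log K)^{d-1}/K)^{2/d})$ for a class of positive univariate rules that includes the trapezoidal, Clenshaw–Curtis and Gauss–Legendre rules. For these rules this recovers the stated rate when $d\le2$, with a different constant. For $d\ge2$ the exponent $2/d$ is sharp for the trapezoidal sparse grid.

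**Keywords:** Convergence Analysis, Stochastic Optimization, Scenario Generation, Sparse Grid, Counterexample

## 1. Introduction

In a two-stage problem, a decision $x$ is taken before a random vector $\xi$ is observed, and a corrective decision $y$ is taken afterwards; see [2]. We consider the model of [1], with $\xi$ uniform on the unit cube:

$$
\begin{gathered}
z^*=\min_{x\in X}z(x),\qquad z(x)=c^Tx+\int_{[0,1]^d}\rho(x,\xi)\,d\xi,\\
\rho(x,\xi)=\min\{s^Ty:\ Qy=\xi+Tx,\ y\ge0\}.
\end{gathered}\tag{1}
$$

Write $E$ for integration over $[0,1]^d$ and $I$ for integration over $[0,1]$.

The sparse grid method of Smolyak [3] replaces $E$ by a weighted sum over scenarios. Given quadrature rules $U_0,U_1,\dots$ on $[0,1]$, put $\Delta_0=U_0$ and $\Delta_l=U_l-U_{l-1}$. The rule of level $n$ is

$$
A_n=\sum_{|\mathbf l|\le n}\Delta_{\mathbf l},\qquad
\Delta_{\mathbf l}=\Delta_{l_1}\otimes\cdots\otimes\Delta_{l_d},\tag{2}
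$$

where $\mathbf l\in\mathbb N_0^d$ and $|\mathbf l|=l_1+\dots+l_d$. Let $K$ be its number of nodes. The approximate problem minimizes $\tilde z_n(x)=c^Tx+A_n\rho(x,\cdot)$ over $X$, with optimal value $\tilde z_n^*$.

Let $\mathcal W_d^1$ be the Sobolev space of functions whose weak derivatives of order at most one in each variable lie in $L_2$. For the usual univariate rules, the classical estimate [4] is

$$
|(E-A_n)f|\le\beta_{1,d}\frac{(\log K)^{2(d-1)}}{K}\|f\|_{\mathcal W_d^1}\qquad(K\ge2).\tag{3}
$$

Chen, Mehrotra and Papp [5] obtain convergence rates for stochastic programs under a regularity assumption on the integrand. Linear recourse functions, however, generally lie outside $\mathcal W_d^1$. Heitsch, Leövey and Römisch [6] address the same obstacle for quasi-Monte Carlo methods through the ANOVA decomposition.

The main theorem of [1], Theorem 3.1 there, asserts that the rate in (3) nevertheless persists:

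$$
\sup_{x\in X}|(E-A_n)\rho(x,\cdot)|\le\mathcal C\,\beta_{1,d}\frac{(\log K)^{2(d-1)}}{K}.\tag{4}
$$

Here $\mathcal C$ is the supremum over $x$ of the $L_2$ norm of the optimal dual solution. Equivalently, $\mathcal C=\sup_x\|\nabla_\xi\rho(x,\cdot)\|_{L_2}$.

The argument in [1] smooths $\rho$ with a logarithmic barrier. Its Theorem 2.2 infers that the Sobolev norms of the smoothed functions stay bounded, because their higher derivatives tend to zero almost everywhere. This inference is invalid. By weak compactness, bounded norms would put the limit $\rho(x,\cdot)$ itself in $\mathcal W_d^1$.

This paper makes two contributions.

1. We show that no other argument can establish (4). The recourse function $(\xi_1+\dots+\xi_d-t)_+$ violates it for the trapezoidal sparse grid when $d\ge3$, and for a general class of sparse grids when $d\ge4$. Enlarging the constant does not help.
2. For positive univariate rules of second order, in the sense of Section 2, we prove the rate $((\log K)^{d-1}/K)^{2/d}$. The proof estimates each $\Delta_{\mathbf l}$ in its finest coordinate only and sums a geometric series. It uses no smoothing, no Sobolev space and no interior point theory, and it does not use (3).

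The closest earlier results are the following. Katscher, Novak and Petras [7] proved that the optimal worst-case error for convex functions $[0,1]^d\to[0,1]$ has order $K^{-2/d}$; see also [8]. That result already casts doubt on (4), but its worst-case integrand may change with $K$. Our main counterexample is one fixed linear program in each dimension. Novak and Ritter [9] obtained the rate $K^{-r/d}$, up to logarithms, for sparse grids on $C^r$ functions. Our upper bound is a convex analogue of their case $r=2$, and it uses the standard expansion in tensor differences [3,4]. Owen [10] used $(\xi_1+\dots+\xi_d-\frac12)_+$ as an example of infinite Hardy–Krause variation.

Section 2 gives the assumptions and the univariate estimates. Section 3 proves the corrected rate, Section 4 gives the counterexamples, and Section 5 concludes. The Appendix treats the particular constant $\mathcal C$.

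## 2. Univariate Rules

We use two assumptions on the problem and two on the rules.

**A1:** $X$ is a nonempty polytope, and $Q$ has full row rank $d$.

**A2:** $\rho$ is finite on $X\times[0,1]^d$.

**A3:** $U_l$ has $N_l$ distinct nodes in $[0,1]$, with nonzero real weights summing to one, and $\kappa^{-1}2^l\le N_l\le\kappa2^l$ for a constant $\kappa$.

**A4:** The weights of $U_l$ are positive, and there is a constant $b$ such that
$$
\big|(U_l-I)\,|\cdot-t|\,\big|\le b\,4^{-l}\qquad(l\ge0,\ 0\le t\le1).
$$

By A1 and A2, the dual polyhedron $\{u:Q^Tu\le s\}$ is nonempty and contains no line. Let $V$ be its finite set of vertices. Linear programming duality gives

$$
\rho(x,\xi)=\max_{u\in V}u^T(\xi+Tx).\tag{5}
$$

Put $L=\max_{u\in V}\|u\|_\infty$. As a function of any one coordinate of $\xi$, the recourse function is convex and piecewise linear, with slopes in $[-L,L]$.

**Lemma 2.1.** *Assume A3 and A4. If $g$ is convex and piecewise linear on $[0,1]$ with slopes in $[-L,L]$, then $|(U_l-I)g|\le bL4^{-l}$.*

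*Proof.* Extend $g$ with slope $-L$ to the left of $0$ and slope $L$ to the right of $1$. Its slope then has jumps $2c_i\ge0$ at points $t_i\in[0,1]$, with $\sum c_i=L$. Hence $g=\text{const}+\sum c_i|\cdot-t_i|$. Apply A4 to each term. □

**Lemma 2.2.** *Under A3, $\ \kappa^{-1}2^n\le K\le2\kappa^d(n+1)^{d-1}2^n$.*

*Proof.* Since $\Delta_l1=0$ for $l\ge1$, the rule $A_n$ acts as $U_n$ on functions of $\xi_1$ alone. So $K\ge N_n$. Every node of $A_n$ lies in a tensor grid with $|\mathbf l|=j\le n$. For each $j$ there are at most $(n+1)^{d-1}$ such grids, each with at most $\kappa^d2^j$ points. □

The next proposition shows that the usual rules satisfy A4. Such estimates are classical; see Freud [11] for one-sided approximation and Brass [12] for Peano kernels. We include a direct proof using Jackson's kernel.

**Proposition 2.1.** *A4 holds for*

1. *the composite trapezoidal and midpoint rules with $2^l$ equal cells;*
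2. *any rules $U_l$ with positive weights that are exact for polynomials of degree at most $2^l$.*

*Proof.* In case 1, only a cell containing $t$ in its interior contributes to the error. Its length, and the oscillation of $|\cdot-t|$ on it, are at most $2^{-l}$. So $b=1$ works.

In case 2, the error is at most $1$ for $l=0$. For $l\ge1$, let $r$ be the largest odd integer with $4r-2\le2^l$. Then $2^l\le4r+5\le9r$. Define the even nonnegative polynomial
$$
J(a)=\gamma\left(\frac{\sin(r\arcsin a)}{a}\right)^4
$$
of degree $4r-4$, with $\gamma$ chosen so that $\int_{-1}^1J=1$. The quantity $|\sin(r\arcsin a)|$ is at most $\min(1,r|a|)$, and it is at least $2r|a|/\pi$ for $|a|\le1/r$. Therefore
$$
\tau:=\int_{-1}^1a^2J(a)\,da\le\frac{8r/3}{32r^3/\pi^4}\le\frac9{r^2}.
$$

For $|v|\le1$, put $p(v)=\int_{-1}^1|v-a|J(a)\,da$ and $q(v)=vp'(v)$. Since $p''=2J$, both are polynomials of degree $4r-2$. The bound $|p'|\le1$ and Jensen's inequality give
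$$
q(v)\le|v|\le p(v).
$$
Also $p(\pm1)=1$ and $\int_{-1}^1p=1+\tau$, so integration by parts gives $\int_{-1}^1q=1-\tau$.

By positivity and exactness, both $U_l|\cdot-t|$ and $I|\cdot-t|$ lie between $Iq(\cdot-t)$ and $Ip(\cdot-t)$. They therefore differ by at most $2\tau\le1458\cdot4^{-l}$. □

Case 2 covers the Gauss–Legendre rules with $2^l$ nodes. It also covers the Clenshaw–Curtis rules with $N_0=1$ and $N_l=2^l+1$ for $l\ge1$, whose weights are positive [13].

## 3. Corrected Convergence Rate

We treat the objective function first, and then the optimal values and solutions.

**Theorem 3.1.** *Assume A1–A4. For all $n\ge0$ and $x\in X$,*
$$
|(E-A_n)\rho(x,\cdot)|\le\varepsilon_n:=C_d\,bL\,4^{-n/d},\qquad C_d=\tfrac{10}3\,2^d(1-4^{-1/d})^{-d}.
$$
*For $K\ge2$, and with $C$ depending only on $d,b,\kappa$,*
$$
\varepsilon_n\le CL\left(\frac{(\log K)^{d-1}}{K}\right)^{2/d}.\tag{6}
$$

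*Proof.* Let $f=\rho(x,\cdot)$, let $\mathbf l\ne0$, and put $M=\max_jl_j$. Apply $\Delta_M$ first, in a coordinate where this maximum is attained. By Lemma 2.1 the result is at most $5bL4^{-M}$ in absolute value, whatever the other coordinates are. Each remaining factor of $\Delta_{\mathbf l}$ has total absolute weight at most $2$. Hence
$$
|\Delta_{\mathbf l}f|\le5\cdot2^{d-1}bL\,4^{-\max_jl_j}.\tag{7}
$$

The sum of $\Delta_{\mathbf l}f$ over $\{0,\dots,m\}^d$ is $U_m^{\otimes d}f$. Replacing $U_m$ by $I$ one coordinate at a time shows that this is within $dbL4^{-m}$ of $Ef$. Letting $m\to\infty$ gives
$$
|(E-A_n)f|\le\sum_{|\mathbf l|>n}|\Delta_{\mathbf l}f|.
$$

To sum (7), write $l_j=M-a_j$ with $\mathbf a\in\mathbb N_0^d$. The condition $|\mathbf l|>n$ becomes $M>(n+|\mathbf a|)/d$. Summing over $M$ first,
$$
\sum_{|\mathbf l|>n}4^{-\max_jl_j}\le\frac43\sum_{\mathbf a\in\mathbb N_0^d}4^{-(n+|\mathbf a|)/d}=\frac43(1-4^{-1/d})^{-d}\,4^{-n/d}.
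$$
This proves the first bound. Lemma 2.2 gives $2^{-n}\le2\kappa^d(\log_2(2\kappa K))^{d-1}/K$, and (6) follows. □

The rate (6) is $K^{-2}$ for $d=1$ and $(\log K)/K$ for $d=2$. Both improve on the rate in (4). The constant involves $L$ instead of $\mathcal C$, and Proposition A.2 shows that some such change is necessary.

**Theorem 3.2.** *Assume A1–A4, and let $\tilde x_n$ minimize $\tilde z_n$ over $X$. Then*
$$
|\tilde z_n^*-z^*|\le\varepsilon_n,\qquad 0\le z(\tilde x_n)-z^*\le2\varepsilon_n,
$$
*and every cluster point of $(\tilde x_n)$ is optimal for (1).*

*Proof.* This is the standard consequence of uniform convergence, as in [1]. By (5), $z$ and $\tilde z_n$ are continuous on the compact set $X$. They differ by at most $\varepsilon_n$, and hence so do their minima. It follows that $z(\tilde x_n)\le\tilde z_n^*+\varepsilon_n\le z^*+2\varepsilon_n$. Continuity of $z$ gives the last assertion. □

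## 4. Failure of the First Order Rate

Let $d\ge2$ and $c=0$, and let $T$ be the identity. Take
$$
X=\{x(t):0\le t\le d\},\qquad x(t)=(1-d-t,1,\dots,1),
$$
with the second stage
$$
\begin{aligned}
\rho(x,\xi)=\min\ &y_+\\
\text{s.t. }&y_+-y_--y_2-\dots-y_d=\xi_1+x_1,\\
&y_j=\xi_j+x_j\quad(2\le j\le d),\qquad y\ge0.
\end{aligned}\tag{8}
$$
Put $\sigma=\xi_1+\dots+\xi_d$. The constraints say that $y_j=\xi_j+1$ and $y_+-y_-=\sigma-t$. Therefore
$$
\rho(x(t),\xi)=(\sigma-t)_+.
$$

This problem satisfies A1, A2 and all the assumptions of [1]. The recourse matrix has rank $d$, and a strictly positive feasible $y$ always exists. The dual polyhedron $\{0\le u_1\le1,\ u_j\le u_1\}$ has interior points, and $\mathcal C\le\sqrt d$. We study the error
$$
e_n(t)=(A_n-E)(\sigma-t)_+.
$$

Let $\chi_k(v)=e^{2\pi ikv}$. Since $\chi_k(\sigma)=\prod_j\chi_k(\xi_j)$, definition (2) gives the identity of formal power series
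$$
\sum_{n\ge0}A_n[\chi_k(\sigma)]\,\lambda^n=(1-\lambda)^{d-1}H_k(\lambda)^d,\qquad H_k(\lambda)=\sum_{l\ge0}(U_l\chi_k)\lambda^l.\tag{9}
$$
Indeed, $\sum_l(\Delta_l\chi_k)\lambda^l=(1-\lambda)H_k(\lambda)$, and taking partial sums of coefficients divides a series by $1-\lambda$. Note also that $E\chi_k(\sigma)=0$ for integers $k\ge1$.

**Theorem 4.1.** *Let $U_l$ be the trapezoidal rule with $2^l$ equal cells. For $d\ge2$ and $n\ge0$,*
$$
\sum_{t=1}^{d-1}e_n(t)=\frac1{12}\sum_{j=2}^d(-1)^j\binom dj4^{-\lfloor n/j\rfloor}.\tag{10}
$$
*Consequently, for all large $n$,*
$$
\max_{t\in\{1,\dots,d-1\}}|e_n(t)|\ge\frac{4^{-n/d}}{24(d-1)}\ge\frac{K^{-2/d}}{24(d-1)}.\tag{11}
$$
*For this rule, the order $4^{-n/d}$ in Theorem 3.1 is thus sharp, and for $d\ge3$ the bound (4) fails with any constant.*

*Proof.* For $0\le v\le d$,
$$
2\sum_{t=1}^{d-1}(v-t)_+=v^2-v+\frac16-\sum_{k\ge1}\frac{\cos2\pi kv}{\pi^2k^2}.\tag{12}
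$$
To check this, write $v=m+\theta$ with $m\in\{0,\dots,d-1\}$ and $\theta\in[0,1]$. The series is the Fourier series of $\theta^2-\theta+\frac16$, so both sides equal $m^2-m+2m\theta$.

Put $v=\sigma$ and apply $A_n-E$. The series converges uniformly and may be treated term by term.

The rule $A_n$ is exact for functions that are affine in each variable. Its error on each $\xi_j^2$ is $4^{-n}/6$. The polynomial part of (12) therefore contributes $d\,4^{-n}/6$.

For the series, $U_l\chi_k$ equals $1$ if $2^l\mid k$ and $0$ otherwise. If $2^\nu$ is the largest power of two dividing $k$, the right side of (9) is $(1-\lambda^{\nu+1})^d/(1-\lambda)$. Hence, with $j$ ranging over $0,\dots,d$,
$$
A_n[\chi_k(\sigma)]=\sum_{j(\nu+1)\le n}(-1)^j\binom dj=-\sum_{j(\nu+1)>n}(-1)^j\binom dj.
$$
For $j\ge1$, the condition $j(\nu+1)>n$ means that $2^{\lfloor n/j\rfloor}$ divides $k$. The sum of $1/(\pi^2k^2)$ over these $k$ is $4^{-\lfloor n/j\rfloor}/6$. Altogether,
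$$
2\sum_{t=1}^{d-1}e_n(t)=\frac{d\,4^{-n}}6+\frac16\sum_{j=1}^d(-1)^j\binom dj4^{-\lfloor n/j\rfloor}.
$$
The term $j=1$ cancels the first term, which proves (10).

In (10), the term $j=d$ has absolute value at least $4^{-n/d}/12$, and the others are $O(4^{-n/(d-1)})$. Together with $K\ge N_n\ge2^n$, this gives (11). □

For example, let $d=3$. The reflection $\xi\mapsto\mathbf 1-\xi$ and exactness on affine functions give $e_n(1)=e_n(2)$. So
$$
(A_n-E)(\xi_1+\xi_2+\xi_3-2)_+=\frac{3\cdot4^{-\lfloor n/2\rfloor}-4^{-\lfloor n/3\rfloor}}{24}.
$$
This has order $2^{-2n/3}$, whereas (4) would give $O(n^42^{-n})$.

The optimal value bound in [1, Theorem 3.2] also fails for this rule when $d\ge3$. Some fixed $t_0$ attains the maximum in (11) for infinitely many $n$. With $X=\{x(t_0)\}$ we have $\tilde z_n^*-z^*=e_n(t_0)$.

The only property of the quadrature used in [1] is (3), and the trapezoidal sparse grid has it. Indeed, $\Delta_l$ has norm $O(2^{-l})$ on $\mathcal W_1^1$, so $\Delta_{\mathbf l}$ has norm $O(2^{-|\mathbf l|})$ on the tensor product $\mathcal W_d^1$. Summing over $|\mathbf l|>n$ and using Lemma 2.2 gives (3).

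We next show that more accurate univariate rules do not restore the first order rate.

**Theorem 4.2.** *Let $d\ge4$. Assume A3, and assume that $U_l\chi_k=O(2^{-l})$ as $l\to\infty$ for each fixed integer $k\ge1$. If*
$$
\max_{0\le t\le d}|e_n(t)|=O(2^{-\alpha n})
$$
*for some $\alpha\in(0,1)$, then $\alpha\le\frac12+\frac3{2d}\le\frac78$. In particular, (4) fails for problem (8) with any constant.*

The hypothesis on $U_l\chi_k$ follows from A3 and the univariate case of (3). It also follows from A3 and A4, because a smooth function is a constant plus an integral of the functions $|\cdot-t|$ against a finite measure.

*Proof.* Put $a_{n,k}=A_n[\chi_k(\sigma)]$. Apply $A_n-E$ to Taylor's formula
$$
\chi_k(\sigma)=1+2\pi ik\sigma-4\pi^2k^2\int_0^d\chi_k(t)(\sigma-t)_+\,dt.
$$
For $k\ge1$ this gives
$$
\frac{a_{n,k}}{k^2}=\frac{2\pi i}{k}e_n(0)-4\pi^2\int_0^d\chi_k(t)e_n(t)\,dt.
$$
By Bessel's inequality on $[0,d]$, the sequence $(k^{-2}a_{n,k})_{k\ge1}$ has $\ell^2$ norm $O(2^{-\alpha n})$.

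Fix $1<R<2^\alpha$. Each $H_k$ is analytic for $|\lambda|<2$, so (9) holds there. Cauchy's estimate yields
$$
(R^l|U_l\chi_k|)^d\le\max_{|\lambda|=R}|H_k(\lambda)|^d\le(R-1)^{1-d}\sum_{n\ge0}|a_{n,k}|R^n.
$$
Divide by $k^2$ and take $\ell^2$ norms in $k$. Since $\sum_n2^{-\alpha n}R^n<\infty$, we obtain
$$
\sum_{k\ge1}k^{-4}|U_l\chi_k|^{2d}=O(R^{-2dl}).\tag{13}
$$

For a lower bound we use the trace and rank inequality behind Welch's bound [14]. Put $M=2N_l$. The matrix $G=(U_l\chi_{j-k})_{j,k=1}^M$ is Hermitian and has trace $M$. It is a sum of $N_l$ matrices of rank one, one for each node. Cauchy–Schwarz applied to its nonzero eigenvalues gives
$$
M^2\le N_l\sum_{j,k}|G_{jk}|^2\le N_lM\Big(1+2\sum_{k=1}^M|U_l\chi_k|^2\Big).
$$
Thus $\sum_{k=1}^M|U_l\chi_k|^2\ge\frac12$. By Hölder's inequality, the left side of (13) is at least $M^{-4}\cdot M^{1-d}2^{-d}$.

Since $M\le2\kappa2^l$, letting $l\to\infty$ gives $R^{2d}\le2^{d+3}$. Letting $R\uparrow2^\alpha$ proves the bound on $\alpha$.

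Finally, by Lemma 2.2, the bound (4) with any constant would give $\max_t|e_n(t)|=O(2^{-\alpha n})$ for every $\alpha<1$. □

## 5. Conclusions

The first order rate stated in [1] is false in general. Under A1–A4, the objective functions still converge uniformly, the optimal values converge, and cluster points of approximate solutions are optimal. The errors in the objective and the optimal value are $O(((\log K)^{d-1}/K)^{2/d})$. This contains the stated rate for $d\le2$, and for $d\ge2$ the exponent cannot be improved over this class of rules.

We have not determined the exact exponent for a fixed problem with Clenshaw–Curtis or Gauss–Legendre rules. For them, Theorem 4.2 excludes first order convergence when $d\ge4$, but it does not decide $d=3$. We also do not claim that the bound on $z(\tilde x_n)-z^*$ is sharp.

## 6. References

[1] S. Chen, "First Order Convergence Analysis for Sparse Grid Method in Stochastic Two-Stage Linear Optimization Problem," *American Journal of Computational Mathematics*, Vol. 1, 2011, pp. 294-302. doi:10.4236/ajcm.2011.14036

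[2] J. R. Birge and F. Louveaux, "Introduction to Stochastic Programming," Springer, New York, 1997.

[3] S. A. Smolyak, "Quadrature and Interpolation Formulas for Tensor Products of Certain Classes of Functions," *Soviet Mathematics Doklady*, Vol. 4, 1963, pp. 240-243.

[4] G. W. Wasilkowski and H. Woźniakowski, "Explicit Cost Bounds of Algorithms for Multivariate Tensor Product Problems," *Journal of Complexity*, Vol. 11, 1995, pp. 1-56.

[5] M. Chen, S. Mehrotra and D. Papp, "Scenario Generation for Stochastic Optimization Problems via the Sparse Grid Method," *Computational Optimization and Applications*, Vol. 62, 2015. doi:10.1007/s10589-015-9751-7

[6] H. Heitsch, H. Leövey and W. Römisch, "Are Quasi-Monte Carlo Algorithms Efficient for Two-Stage Stochastic Programs?" arXiv:1306.3815.

[7] C. Katscher, E. Novak and K. Petras, "Quadrature Formulas for Multivariate Convex Functions," *Journal of Complexity*, Vol. 12, 1996, pp. 5-16.

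[8] A. Hinrichs, E. Novak and H. Woźniakowski, "The Curse of Dimensionality for Monotone and Convex Functions of Many Variables," arXiv:1011.3680.

[9] E. Novak and K. Ritter, "High Dimensional Integration of Smooth Functions over Cubes," *Numerische Mathematik*, Vol. 75, 1996, pp. 79-97.

[10] A. B. Owen, "Multidimensional Variation for Quasi-Monte Carlo," In: *Contemporary Multivariate Analysis and Design of Experiments*, World Scientific, 2005, pp. 49-74.

[11] G. Freud, "Über einseitige Approximation durch Polynome. I," *Acta Scientiarum Mathematicarum (Szeged)*, Vol. 16, 1955, pp. 12-28.

[12] H. Brass, "Bounds for Peano Kernels," In: *Numerical Integration IV*, Birkhäuser, Basel, 1993, pp. 39-55.

[13] J. P. Imhof, "On the Method for Numerical Integration of Clenshaw and Curtis," *Numerische Mathematik*, Vol. 5, 1963, pp. 138-141.

[14] L. R. Welch, "Lower Bounds on the Maximum Cross Correlation of Signals," *IEEE Transactions on Information Theory*, Vol. 20, 1974, pp. 397-399.

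## Appendix A. The Constant in the Stated Bound

Section 4 allowed the constant to depend arbitrarily on the problem. In (4) it depends on the problem only through $\mathcal C$, which leads to two further obstructions.

Let $V\subset\mathbb R^d$ be a finite set whose convex hull has interior points, and write this hull as $\{u:Q^Tu\le s\}$. Since the hull is bounded, the columns of $Q$ positively span $\mathbb R^d$. So $Q$ has rank $d$, and $Qy=\zeta$ has a strictly positive solution for every $\zeta$. Taking $X=\{x\}$ and $T$ the identity realizes
$$
f_V(\xi)=\max_{u\in V}u^T\zeta,\qquad\zeta=\xi+x,
$$
as the recourse function of a problem satisfying the assumptions of [1].

The first proposition adapts the standard fooling function argument for convex integrands [7,8].

**Proposition A.1.** *Let $d\ge4$. There is $c_d>0$ such that every quadrature rule with $K$ nodes in $[0,1]^d$ has error at least $c_dK^{-2/(d-1)}$ on some such problem with $\mathcal C\le1$. Hence no sequence of rules with $K\to\infty$, sparse or otherwise, satisfies (4) for all problems.*

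*Proof.* Take $x=\mathbf 1$ and put $\omega(\xi)=\zeta/\|\zeta\|_2$. Let $\xi^1,\dots,\xi^K$ be the nodes. Let $V$ consist of the vectors $\omega(\xi^k)$, the origin, and the negatives of the coordinate vectors. The last $d+1$ points never attain the maximum, so
$$
\|\zeta\|_2-f_V(\xi)=\tfrac12\|\zeta\|_2\min_k\|\omega(\xi)-\omega(\xi^k)\|_2^2.
$$

The set of $\xi$ with $\|\omega(\xi)-\omega(\xi^k)\|_2\le\delta$ lies in a cylinder of radius $2\sqrt d\,\delta$ and length $2\sqrt d$. Its volume is therefore at most $B_d\delta^{d-1}$ for a constant $B_d$. For $\delta=(2B_dK)^{-1/(d-1)}$, these $K$ sets cover at most half the cube. Hence $E(\|\zeta\|_2-f_V)\ge\delta^2/4$.

Adding a sufficiently fine finite set of unit vectors to $V$ gives a set $W$ with $E(f_W-f_V)\ge\delta^2/8$. Both $f_V$ and $f_W$ equal $\|\zeta\|_2$ at every node, and both have gradients of norm at most one. The rule has error at least $\delta^2/16$ on one of them. □

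**Proposition A.2.** *Let $d=2$, and fix a quadrature rule with weight $w\ne0$ at the origin. Its error on such problems is not bounded by any fixed multiple of $\mathcal C$.*

*Proof.* Take $x=(1,-1)$ and $m\ge2$, and put
$$
f=\sum_{j=m+1}^{2m}f_j,\qquad f_j=\big(\zeta_1-\zeta_2-4^j(\zeta_1+\zeta_2)\big)_+.
$$
Then $f=f_V$, where $V$ is the vertex set of a sum of nonparallel segments.

Each $f_j$ equals $2$ at $\xi=0$, is at most $3$, and vanishes outside the triangle $\xi_1+\xi_2\le3\cdot4^{-j}$. As $m\to\infty$, the error on $f$ is therefore $2m|w|+o(1)$.

On the other hand, $\|\nabla f_j\|_2\le2\cdot4^j$ almost everywhere, so $|E(\nabla f_i\cdot\nabla f_j)|\le18\cdot4^{-|i-j|}$. Summing gives $\mathcal C^2\le30m$. The ratio of the error to $\mathcal C$ is thus unbounded. □

For the trapezoidal sparse grid in dimension two, the formula $A_n=\sum_{l\le n}\Delta_l\otimes U_{n-l}$ gives $w=(1-n)2^{-n-2}$. Proposition A.2 therefore applies at every level $n\ne1$, and $L$ cannot be replaced by $\mathcal C$ in Theorem 3.1.
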